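# The Variance Cost of Histogram Smoothing in $d$ Dimensions

Claude

*Autonomous unpublished manuscript*

## ～ A Sharp Factor 3 for the Variational Histospline on Regular Grids ～

## Abstract

A univariate histogram can be smoothed by taking the least rough function with the same bin areas, or by differentiating a cubic spline through the cumulative frequencies. Saito and Sagae (2021) showed that the two estimates coincide, and that smoothing multiplies the asymptotic integrated variance (AIV) by $(5\sqrt3+3)/10\approx1.166$. On $\mathbb R^d$ the two constructions differ, and we ask what becomes of this factor.

For the second construction it is $1.166\ldots^d$. For the first, with roughness $\int|\nabla u|^2$ and no sign constraint, we prove that on regular grids the factor is **less than 3 in every dimension**. On cubic grids it equals $3-18/d+O(d^{-2})$, so 3 is sharp. For roughness of integer order $m$ the sharp constant is $\binom{4m}{2m}/\binom{2m}{m}$. For $m=1$, the limit 3 also holds on all unequally spaced product grids with bounded mesh ratio.

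On cubic grids we also obtain the AMISE for Sobolev densities and, for $m=1$, the exact growth in $d$ of the largest pointwise variance constant. For densities in $H^3$, variational smoothing lowers the asymptotic MISE of the optimal cubic histogram in every dimension. Coordinatewise smoothing raises it exactly when $d\ge14$.

**Keywords:** histospline, volume matching, AMISE, dimension-free bound

## 1. Introduction

Boneva, Kendall and Stefanov [3] (BKS) introduced the histospline, and Schoenberg [11] developed its variational formulation. Wahba [15] and Lii and Rosenblatt [6] (L&R) studied the derivative of a cubic spline interpolating the empirical distribution function. Saito and Sagae [10] identified the BKS and L&R estimates and obtained

$$
\mathrm{AMISE}=\frac{5\sqrt3+3}{10}\,\frac1{nh}+\frac{h^6}{30240}\int (f''')^2 . \tag{1.1}
$$

The reduction in bias thus costs about 17% in variance.

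The equivalence is special to one dimension. The L&R construction extends coordinate by coordinate, as in Schoenberg's treatment of bivariate histograms, and the 17% is then paid once for each coordinate. Minimizing $\int|\nabla u|^2$ under volume matching gives instead Tobler's pycnophylactic interpolant [13], without its sign constraint. Does the variance cost of this second extension also grow exponentially?

In fixed dimension much is known. Dyn and Wahba [5] treat existence and error estimates for volume-matching splines. Related minimizers occur in numerical homogenization [8] and kernel histopolation [4]. On lattices, the Fourier descriptions of polyharmonic splines by Madych and Nelson [7] and of consistent reconstruction by Unser and Aldroubi [14] are available. Blu and Unser [2] give an exact error formula for shift-invariant density estimates. To our knowledge, none of this work bounds the variance factor independently of $d$ or determines its behaviour as $d$ grows.

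We do both. Section 2 defines the two models, Section 3 states the results, and Section 4 proves them. Section 5 compares the constants numerically, and Section 6 concludes.

## 2. The two models

### 2.1. Grids and histograms

A *grid* is a product of $d$ partitions of $\mathbb R$ into intervals whose lengths are bounded above and away from zero. It is *regular* if all intervals on axis $i$ have the same length $h_i$. It is *cubic* if its bins are $h(j+[0,1)^d)$, $j\in\mathbb Z^d$. We work on all of $\mathbb R^d$, so no boundary conditions arise.

Write $\|\cdot\|$ for the $L^2$ norm or the operator norm, and put

$$
\tilde u(\xi)=\int u(x)e^{-i\xi\cdot x}dx,\qquad |u|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\tilde u|^2 .
$$

Thus $|u|_1=\|\nabla u\|$ and $|u|_3=\|\nabla\Delta u\|$. Let $P$ replace a function by its mean on each bin. A *step function* is an element of $PL^2$. If $\ell$ bounds all side lengths, the Poincaré inequality on boxes gives

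$$
\|u-Pu\|\le(\ell/\pi)\,|u|_1 . \tag{2.1}
$$

Take $n$ independent observations from a density $f\in L^2$. Let $\nu_B$ and $p_B$ be the count and the probability of the bin $B$. The histogram is $\hat f_H=\sum_B\nu_B1_B/(n|B|)$.

### 2.2. The variational (BKS type) model

Fix an integer $m\ge1$. For a step function $g$, let

$$
Sg=\operatorname{argmin}\{\,|u|_m:\ u\in H^m(\mathbb R^d),\ Pu=g\,\},\qquad \hat f_V=S\hat f_H . \tag{2.2}
$$

Existence and uniqueness in the cases we use are shown in Section 4. The map $S$ is linear. On the unit cubic grid put

$$
L=S1_{[0,1)^d},\qquad V_{d,m}=\|L\|^2,\qquad V_d=V_{d,1}.
$$

For $d=m=1$, $Sg$ is the quadratic histospline and $V_1=(5\sqrt3+3)/10$.

The estimate is an average of $n$ independent random functions. Whenever $S$ is bounded on $L^2$, it follows that $\mathbb E\hat f_V=SPf$ and

$$
\int\operatorname{Var}\hat f_V=\frac1n\sum_B\frac{p_B}{|B|}\cdot\frac{\|S1_B\|^2}{|B|}-\frac1n\|SPf\|^2 . \tag{2.3}
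$$

We call the first term the AIV. For the histogram it is $n^{-1}\sum_Bp_B/|B|$. On a cubic grid the ratio of the two is $V_{d,m}$.

### 2.3. The product (L&R type) model

Let $\hat f_\otimes$ be obtained by applying the univariate operator $S$, with $m=1$, in each coordinate. It is the mixed derivative $\partial_1\cdots\partial_d$ of the tensor cubic spline interpolating the empirical distribution function at the vertices. On a cubic grid its AIV is $V_1^{\,d}/(nh^d)$.

## 3. Variance bounds and asymptotic properties

Put $K_m=\binom{4m}{2m}\big/\binom{2m}{m}$, so that $K_1=3$ and $K_2=35/3$.

**Theorem 1 (sharp dimension-free bound).** *On every regular grid in every dimension, each nonzero step function satisfies*

$$
\|g\|^2\le\|Sg\|^2<K_m\|g\|^2 . \tag{3.1}
$$

*For fixed $m$, as $d\to\infty$,*

$$
V_{d,m}=K_m\Big(1-\frac{6m^2}{d}+O(d^{-2})\Big). \tag{3.2}
$$

*Hence no smaller constant is valid in all dimensions, either in (3.1) or for the ratio of the AIVs.*

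**Theorem 2 (AMISE and an upper bound for the MISE).** *Let the grid be cubic and $f\in H^{2m+1}(\mathbb R^d)$. For all $n,h,d$,*

$$
\mathrm{MISE}(\hat f_V)\le\frac{K_m}{nh^d}+\Big(\frac h\pi\Big)^{4m+2}|f|_{2m+1}^2 . \tag{3.3}
$$

*For fixed $d$ and $f$, as $h\to0$,*

$$
\mathrm{MISE}(\hat f_V)=\frac{V_{d,m}}{nh^d}+\frac{2\zeta(4m+2)}{(2\pi)^{4m+2}}\,h^{4m+2}|f|^2_{2m+1}+O(n^{-1})+o(h^{4m+2}). \tag{3.4}
$$

For $m=1$ the bias term is $h^6\|\nabla\Delta f\|^2/30240$, which extends (1.1).

**Corollary (smoothing the optimal histogram).** *Let $m=1$, fix $d$, and let $f\in H^3(\mathbb R^d)$. Use the cubic grid whose width minimizes the AMISE of the histogram. As $n\to\infty$,*

$$
\frac{\mathrm{MISE}(\hat f_V)}{\mathrm{MISE}(\hat f_H)}\to\frac{2V_d}{d+2},\qquad
\frac{\mathrm{MISE}(\hat f_\otimes)}{\mathrm{MISE}(\hat f_H)}\to\frac{2V_1^{\,d}}{d+2}.
$$

*The first limit is below 1 for every $d$. The second exceeds 1 if and only if $d\ge14$.*

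The limit 3 does not depend on equal spacing.

**Theorem 3 (unequal bins).** *Let $m=1$. There is an absolute constant $C$ such that, in every dimension and on every grid with all side lengths in $[h,\rho h]$,*

$$
\|Sg\|\le C\rho^2\|g\|,\qquad
\left|\frac{\|S1_B\|}{|B|^{1/2}}-\sqrt3\right|\le C\rho^{9/4}d^{-1/4} \tag{3.5}
$$

*for every step function $g$ and every bin $B$. Consequently, if $d\to\infty$ and $\rho=o(d^{1/9})$, then $\mathrm{AIV}(\hat f_V)/\mathrm{AIV}(\hat f_H)\to3$, uniformly in the density and the grid.*

The pointwise variance depends on the position within the bin. Its largest value is unbounded in $d$, but grows only polynomially.

**Theorem 4 (pointwise variance and asymptotic normality).** *Let $m=1$ and let the grid be cubic. The function $v_d(r)=\sum_jL(r+j)^2$ is continuous, positive and periodic, with mean $V_d$. Suppose $f$ is bounded, continuous at $x$, and $f(x)>0$. For fixed $d$, as $h\to0$ and $nh^d\to\infty$,*

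$$
\sqrt{\frac{nh^d}{f(x)\,v_d(x/h)}}\;\big(\hat f_V(x)-\mathbb E\hat f_V(x)\big)\Rightarrow N(0,1). \tag{3.6}
$$

*As $d\to\infty$,*

$$
\max_r v_d(r)\sim v_d(\tfrac12,\dots,\tfrac12)\sim\frac{d^4}{64\pi^2(\log d)^2}. \tag{3.7}
$$

Theorem 1 rests on a univariate fact. Below, $\xi\equiv\omega$ means that each coordinate of $\xi-\omega$ lies in $2\pi\mathbb Z$.

**Lemma.** *For $0<|\omega|\le\pi$ put $a(\omega)=2-2\cos\omega$. The function*

$$
\varphi_\omega(\sigma)=\sum_{\xi\equiv\omega}\frac{a(\omega)}{\xi^2}\,e^{-\sigma^2\xi^2/2}
$$

*satisfies $\varphi_\omega(0)=1$ and is strictly log-concave in $\sigma\ge0$.*

The choice of variable matters: as a function of $\sigma^2$, the same sum is log-convex.

## 4. Proofs

### 4.1. Lemma: proof of log-concavity

We may take $0<\omega\le\pi$. The value at zero is the partial fraction expansion of $\sin^{-2}(\omega/2)$. We show that $(\log\varphi)''<0$ for $\sigma>0$.

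*The case $\sigma\ge1/3$.* Give $\xi\equiv\omega$ a probability proportional to $\xi^{-2}e^{-\sigma^2\xi^2/2}$. Then

$$
(\log\varphi)''=\sigma^2\operatorname{Var}(\xi^2)-\mathbb E\xi^2\le\mathbb E\big[\sigma^2(\xi^2-\omega^2)^2-\xi^2\big].
$$

For $\xi=\omega+2\pi k$ put $y_k=\sigma^2(\xi^2-\omega^2)/2\ge0$. Since $(\xi^2-\omega^2)^2/\xi^2\le\xi^2-\omega^2$, it suffices to prove

$$
\sum_k\eta(y_k)<0,\qquad \eta(y)=(2y-1)e^{-y}.
$$

The function $\eta$ has its maximum $2e^{-3/2}<0.447$ at $3/2$ and decreases afterwards. The term $k=0$ is $-1$, and the term $k=-1$ is below $0.447$.

Let $c=2\pi^2/9>3/2$. We have $y_k\ge ck^2$ for $k\ge1$ and $y_{-l}\ge cl(l-1)$ for $l\ge2$. The integers $k^2$ and $l(l-1)$ are distinct and begin $1,2,4,6,\dots$. Therefore

$$
\sum_k\eta(y_k)\le-1+0.447+\eta(c)+\eta(2c)+\sum_{N\ge4}\eta(Nc)<-1+0.447+0.378+0.097+0.004<0 .
$$

*The case $\sigma\le1/3$.* Poisson summation gives

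$$
\varphi'=-\alpha\theta,\qquad \alpha=\frac{a(\omega)}{\sqrt{2\pi}},\qquad \theta=1+2\sum_{j\ge1}q^{j^2}\cos j\omega,\qquad q=e^{-1/(2\sigma^2)} . \tag{4.1}
$$

We need $\varphi\theta'+\alpha\theta^2>0$. Here $q\le e^{-9/2}$, so $|\theta-1|<0.03$. Also

$$
\theta'=2\sigma^{-3}q\,(\cos\omega+\epsilon),\qquad|\epsilon|\le\sum_{j\ge2}j^2q^{j^2-1}<10^{-5},\qquad 2\sigma^{-3}q\le54e^{-9/2}<0.6 .
$$

If $\theta'\ge0$, the inequality holds. Otherwise $\cos\omega<10^{-5}$, so $\alpha>0.79$. Then $\alpha\theta^2>0.74>0.61>|\varphi\theta'|$, because $0<\varphi\le1$. ∎

We record two consequences of (4.1), uniform in $\omega$ for $\sigma\le1/3$:

$$
\varphi_\omega(\sigma)\ge1-2\sigma,\qquad \log\varphi_\omega(\sigma)=-\alpha\sigma-\tfrac12\alpha^2\sigma^2+O(\sigma^3). \tag{4.2}
$$

### 4.2. Theorem 1: proof of the sharp bound

*Fourier form.* This step is standard; compare [7, 14]. Rescale the bins to unit cubes. The roughness becomes a multiple of $\int Y^m|\tilde u|^2$, where $Y(\xi)=\sum_i\xi_i^2/h_i^2$.

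Let $b$ be the Fourier transform of $1_{[0,1)^d}$ and put $w=|b|^2=\prod_ia(\xi_i)/\xi_i^2$. Then $\sum_{\xi\equiv\omega}w(\xi)=1$. For $\omega\in(-\pi,\pi)^d$ with nonzero coordinates, define

$$
M_s(\omega)=\sum_{\xi\equiv\omega}w(\xi)Y(\xi)^{-s},\qquad R(\omega)=\frac{M_{2m}(\omega)}{M_m(\omega)^2}.
$$

If $g$ has bin values $g_j$, put $g^*(\omega)=\sum_jg_je^{-ij\cdot\omega}$. The constraint $Pu=g$ says that $\sum_{\xi\equiv\omega}\tilde u(\xi)\overline{b(\xi)}=g^*(\omega)$ almost everywhere. By the Cauchy–Schwarz inequality, $\sum_{\xi\equiv\omega}Y^m|\tilde u|^2\ge|g^*|^2/M_m$, with equality only for

$$
\tilde u(\xi)=g^*(\omega)\,b(\xi)\,Y(\xi)^{-m}/M_m(\omega). \tag{4.3}
$$

We have $M_m\ge w(\omega)Y(\omega)^{-m}$ and $M_{2m}\le Y(\omega)^{-m}M_m$. Hence $1/M_m$ is bounded and, with Jensen's inequality,

$$
1\le R(\omega)\le1/w(\omega)\le(\pi/2)^{2d}. \tag{4.4}
$$

So (4.3) defines an element of $H^m$, which is the unique minimizer. With $\omega$ uniformly distributed,

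$$
\|g\|^2=\mathbb E|g^*|^2,\qquad\|Sg\|^2=\mathbb E\big[R\,|g^*|^2\big]. \tag{4.5}
$$

*The upper bound.* Put

$$
\Phi(\sigma)=\sum_{\xi\equiv\omega}w(\xi)e^{-\sigma^2Y(\xi)/2}=\prod_{i=1}^d\varphi_{\omega_i}(\sigma/h_i),\qquad I_k=\int_0^\infty\sigma^{k-1}\Phi(\sigma)\,d\sigma .
$$

The identity

$$
Y^{-s}=c_s\int_0^\infty\sigma^{2s-1}e^{-\sigma^2Y/2}d\sigma,\qquad c_s=\frac1{2^{s-1}\Gamma(s)}, \tag{4.6}
$$

gives $M_s=c_sI_{2s}$. Therefore

$$
R=\frac{\Gamma(m)^2}{2\Gamma(2m)}\,\frac{I_{4m}}{I_{2m}^2}=K_m\,\frac{I_{4m}/\Gamma(4m)}{\big(I_{2m}/\Gamma(2m)\big)^2}. \tag{4.7}
$$

By the Lemma, $\Phi$ is strictly log-concave with $\Phi(0)=1$, whatever the value of $d$. Hence $\Phi(\sigma+t)<\Phi(\sigma)\Phi(t)$ for $\sigma,t>0$. Multiplying by $(\sigma t)^{2m-1}$ and integrating gives

$$
\frac{\Gamma(2m)^2}{\Gamma(4m)}\,I_{4m}<I_{2m}^2 .
$$

This last step is the classical moment inequality for "new better than used" distributions [1]. Thus $R<K_m$, and (3.1) follows from (4.4) and (4.5).

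*Sharpness.* Take all $h_i=1$, so that $V_{d,m}=\mathbb ER$. The variables $\alpha_i=a(\omega_i)/\sqrt{2\pi}$ are independent and bounded, with $\mathbb E\alpha_i=\sqrt{2/\pi}$ and $\mathbb E\alpha_i^2=3/\pi$. Put $A=\sum\alpha_i$ and $Q=\sum\alpha_i^2$. By Hoeffding's inequality, the event $A<d/2$ has exponentially small probability. Since $R<K_m$, we may discard it.

Suppose $A\ge d/2$. By (4.2), for $0\le t\le d^{1/4}$,

$$
\Phi(t/A)=e^{-t}\Big(1-\frac{Qt^2}{2A^2}+O\big((t^3+t^4)d^{-2}\big)\Big).
$$

For all $t\ge0$, log-concavity gives $\Phi(t/A)\le e^{-t}$. Integrating, we obtain for each fixed $k$

$$
I_k=\Gamma(k)A^{-k}\Big(1-\frac{k(k+1)Q}{2A^2}+O(d^{-2})\Big). \tag{4.8}
$$

By (4.7), $R=K_m(1-4m^2Q/A^2+O(d^{-2}))$. Expanding about the mean of $(A/d,Q/d)$, whose covariance is $O(1/d)$, gives

$$
\mathbb E\big[Q/A^2;\,A\ge d/2\big]=\frac3{2d}+O(d^{-2}).
$$

This proves (3.2). ∎

### 4.3. Theorem 2: proof of the AMISE and the upper bound

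The variance terms follow from (2.3) and Theorem 1. For the bias we use the usual duality argument for variational splines, followed by an error kernel as in [2].

Let $f$ be any function in $H^{2m+1}$ and put $z=f-SPf$, so that $Pz=0$. By (2.1) and $|z|_1\le\|z\|^{1-1/m}|z|_m^{1/m}$, we have $\|z\|\le(h/\pi)^m|z|_m$. Minimality makes $SPf$ orthogonal to $z$ for the inner product of $|\cdot|_m$. Hence

$$
|z|_m^2=\langle(-\Delta)^mf,z\rangle=\langle(I-P)(-\Delta)^mf,z\rangle\le(h/\pi)\,|f|_{2m+1}\|z\| .
$$

Combining the two inequalities gives

$$
\|f-SPf\|\le(h/\pi)^{2m+1}|f|_{2m+1}, \tag{4.9}
$$

which proves (3.3).

By (4.9) and density, it suffices to find the limit of $h^{-(2m+1)}\|f-SPf\|$ when $\tilde f$ has compact support. Take $Y=|\xi|^2$, and let $M_s'$ be $M_s$ without the term $\xi=\omega$. For small $h$, (4.3) and scaling give

$$
\|f-SPf\|^2=(2\pi)^{-d}\int\gamma(h\xi)|\tilde f(\xi)|^2d\xi,\qquad
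\gamma(\omega)=\frac{(M_m')^2+w(\omega)M_{2m}'}{M_m^2}.
$$

As $\omega\to0$, we have $w(\omega)\to1$, $M_m\sim|\omega|^{-2m}$ and $M'_m=O(|\omega|^2)$. The points $\omega+2\pi k$ for which $k$ has at least two nonzero coordinates have total weight $O(|\omega|^4)$. Consequently

$$
M_{2m}'\sim\sum_{i=1}^d\omega_i^2\sum_{l\ne0}(2\pi l)^{-4m-2},\qquad
\gamma(\omega)\sim\frac{2\zeta(4m+2)}{(2\pi)^{4m+2}}\,|\omega|^{4m+2}.
$$

This proves (3.4). ∎

### 4.4. Corollary: proof of the comparison with the histogram

The histogram has AMISE $1/(nh^d)+h^2|f|_1^2/12$ [12]. At the minimizer, the variance term is the fraction $2/(d+2)$ of the total.

Both smoothers have integrated squared bias $O(h^6)$. For $\hat f_\otimes$, this follows by telescoping over the coordinates, using the univariate cases of (3.1) and (4.9). The two limits follow.

The function $2V_1^{\,d}-(d+2)$ is convex in $d$ and vanishes at $0$. It is negative at $13$ and positive at $14$, since $V_1^{13}<7.37$ and $V_1^{14}>8.58$.

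It remains to show $V_d<(d+2)/2$. For $d\ge4$ this follows from $V_d<3$. In general, (4.4) and $R<3$ give

$$
V_d\le\mathbb E\min\Big(3,\prod_i\kappa(t_i)\Big),\qquad\kappa(t)=t^2/\sin^2t,
$$

with independent $t_i$ uniform on $(0,\pi/2)$. Since $\mathbb E\kappa=\log4<1.387$, the cases $d=1,2$ follow.

For $d=3$, convexity bounds the mean of $\kappa$ on $(0,\pi/4)$ by $(1+\pi^2/8)/2$. Its mean on $(\pi/4,\pi/2)$ therefore exceeds $1.65$. Using the bound 3 when all $t_i>\pi/4$, and the product otherwise, we get

$$
V_3\le(\log4)^3-\tfrac18(1.65^3-3)<2.48 .\qquad∎
$$

### 4.5. Theorem 3: proof for unequal bins

There is no translation invariance here. We instead compare the heat semigroup, compressed to step functions, with the semigroup of a discrete Laplacian. Scale so that $h=1$. All constants below are independent of $d$, $\rho$ and the grid.

*Step 1: one coordinate.* Let $g$ be a compactly supported step function on axis $i$, with jumps $\delta_k$ at the knots $t_k$. Define self-adjoint operators on the step functions of that axis by

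$$
\langle J_ig,g\rangle=(2\pi)^{-1/2}\sum_k\delta_k^2,\qquad T_i(\sigma)=Pe^{\sigma^2\partial^2/2}.
$$

All lengths are at least 1, so $0\le J_i\le2$. By Plancherel's theorem,

$$
\frac{d}{d\sigma}\langle T_i(\sigma)g,g\rangle=-(2\pi)^{-1/2}\sum_{k,l}\delta_k\delta_l\,e^{-(t_k-t_l)^2/(2\sigma^2)} .
$$

Since $|t_k-t_l|\ge|k-l|$, the terms with $k\ne l$ total at most $C\sigma\sum\delta_k^2$ in absolute value. Integration gives $\pm(I-T_i-\sigma J_i)\le C\sigma^2J_i$.

Hence, for $\sigma$ at most a small absolute constant $\sigma_0$, the operator $W_i=-\log T_i(\sigma)$ is defined and satisfies

$$
\pm(W_i-\sigma J_i)\le C\sigma^2J_i,\qquad \sigma J_i\le2W_i,\qquad 0\le\sigma J_i\le1,\qquad 0\le W_i\le1 . \tag{4.10}
$$

*Step 2: all coordinates.* The step functions on $\mathbb R^d$ form the tensor product of the univariate spaces. Put $J=\sum_iJ_i$ and $W=\sum_iW_i$, each term acting on its own factor. Then

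$$
T(\sigma):=Pe^{\sigma^2\Delta/2}=\bigotimes_iT_i(\sigma),
$$

which equals $e^{-W}$ for $\sigma\le\sigma_0$. Let $E(\sigma)=T(\sigma)-e^{-\sigma J}$. We claim that, for each fixed integer $p\ge0$,

$$
\|E(\sigma)(1+\sigma J)^p\|\le C_p\sigma^{1/2}\quad(\sigma\le\sigma_0),\qquad
\|E(\sigma)(1+J)^p\|\le C_p\quad(\sigma>\sigma_0). \tag{4.11}
$$

Let $\sigma\le\sigma_0$. Sum (4.10) over $i$. Since inversion reverses the order of positive operators,

$$
\|(1+W)^{-1}-(1+\sigma J)^{-1}\|\le C\sigma .
$$

The function $e^{1-1/t}$ on $(0,1]$ extends to an element of $C_c^\infty(\mathbb R)$. Such functions are Lipschitz on self-adjoint operators, by Fourier inversion and $\|e^{isX}-e^{isX'}\|\le|s|\,\|X-X'\|$. Thus $\|E(\sigma)\|\le C\sigma$.

We next compare powers of $J$ and $W$, although they need not commute. For an integer $k\ge0$, put $\Xi_k(x)=\sum_{|\mathcal I|\le k}\prod_{i\in\mathcal I}x_i$, the sum being over subsets of $\{1,\dots,d\}$. Expanding the power shows that, for $x\in[0,1]^d$,

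$$
\Xi_k(x)\le\Big(1+\sum_ix_i\Big)^k\le(k+1)^k\,\Xi_k(x).
$$

Apply this to each of the commuting families $(\sigma J_i)$ and $(W_i)$. Each monomial of $\Xi_k$ is a tensor product of positive operators, so it is monotone in every factor. From $\sigma J_i\le2W_i$ we obtain

$$
(1+\sigma J)^k\le2^k(k+1)^k(1+W)^k . \tag{4.12}
$$

It follows that $\|e^{-W/2}(1+\sigma J)^{2p}e^{-W/2}\|\le C_p$. Hence $\|E(\sigma)(1+\sigma J)^p\|\le C_p$ for every $p$, and

$$
\|E(\sigma)(1+\sigma J)^p\|^2\le\|E(\sigma)(1+\sigma J)^{2p}\|\,\|E(\sigma)\|\le C_p\sigma .
$$

For $\sigma>\sigma_0$ we have $T(\sigma)^2\le T(\sigma)\le T(\sigma_0)$. Therefore $\|T(\sigma)(1+J)^p\|\le\|T(\sigma_0)^{1/2}(1+J)^p\|\le C_p$. The same bound for $e^{-\sigma J}$ is immediate. This proves (4.11).

*Step 3: resolvents.* For $\tau\ge1$ put $G=(\tau^2-\Delta)^{-1}$ and $D=\tau+J$. By (4.6), on step functions and for $s=1,2,3$,

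$$
PG^s=\psi_s(J)+E_s,
$$

where

$$
\psi_s(x)=c_s\int_0^\infty\sigma^{2s-1}e^{-\tau^2\sigma^2/2-\sigma x}d\sigma,\qquad
E_s=c_s\int_0^\infty\sigma^{2s-1}e^{-\tau^2\sigma^2/2}E(\sigma)\,d\sigma .
$$

For $x\ge0$, the quantity $\psi_s(x)(\tau+x)^{2s}$ lies between two positive absolute constants. From $1-t\le e^{-t}\le1$ we also get

$$
\psi_1(x)=x^{-2}\big(1+O(\tau^2/x^2)\big),\qquad\psi_2(x)=3x^{-4}\big(1+O(\tau^2/x^2)\big). \tag{4.13}
$$

Put $\beta=2s+\frac14$. By (4.11) and $\tau+x\le(\tau+1/\sigma)(1+\sigma x)$,

$$
\|E_sD^{\beta}\|\le C\int_0^{\sigma_0}\sigma^{2s-1/2}(\tau+1/\sigma)^{\beta}e^{-\tau^2\sigma^2/2}d\sigma+C\tau^\beta\int_{\sigma_0}^\infty\sigma^{2s-1}e^{-\tau^2\sigma^2/2}d\sigma\le C, \tag{4.14}
$$

uniformly in $\tau\ge1$. For the first integral, substitute $\sigma=t/\tau$; the singularity at zero is $t^{-3/4}$.

The self-adjoint operator $D^{\beta/2}E_sD^{\beta/2}$ is similar to $E_sD^\beta$. Its norm equals its spectral radius, and so is at most $C$. That is,

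$$
|\langle E_s\lambda,\lambda\rangle|\le C\|D^{-s-1/8}\lambda\|^2 . \tag{4.15}
$$

*Step 4: an explicit volume-matching function.* Let $F=E_1\psi_1(J)^{-1}$. By (4.14), $\|Fy\|\le C_0\|D^{-1/4}y\|$ with $C_0$ independent of $\tau$. Fix $\tau$ so that $C_0\tau^{-1/4}\le\frac12$; then $\|F\|\le\frac12$.

Given a step function $g$ with $\|g\|=1$, put

$$
\varepsilon=\|D^{-1/4}g\|\le1,\qquad y=(I+F)^{-1}g,\qquad\lambda=\psi_1(J)^{-1}y,\qquad u=G\lambda .
$$

Then $u\in H^2$ and $Pu=y+Fy=g$. From $y=g-Fy$ we obtain

$$
\|y\|\le2,\qquad \|D^{-1/4}y\|\le2\varepsilon,\qquad \|y-g\|\le C\varepsilon .
$$

In particular $\|D^{-1/8}y\|^2\le4\varepsilon$. By (4.13) and (4.15),

$$
\|u\|^2=\langle PG^2\lambda,\lambda\rangle=3\|y\|^2+O(\|D^{-1/8}y\|^2)=3+O(\varepsilon), \tag{4.16}
$$

$$
\|G^{1/2}u\|^2=\langle PG^3\lambda,\lambda\rangle\le C\|D^{-1}y\|^2\le C\varepsilon^2 . \tag{4.17}
$$

*Step 5: comparison with the minimizer.* The constraint set in (2.2) contains $u$. By (2.1), $|\cdot|_1$ is equivalent to the $H^1$ norm on $H^1\cap\ker P$. So $Sg$ exists and is unique.

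Put $z=Sg-u$. Since $Pz=0$, we have

$$
\langle\nabla Sg,\nabla z\rangle=0,\qquad\langle\nabla u,\nabla z\rangle+\tau^2\langle u,z\rangle=\langle\lambda,z\rangle=0 .
$$

With (4.17) and (2.1), this gives

$$
|z|_1^2=\tau^2\langle u,z\rangle\le\tau^2\|G^{1/2}u\|\big(\tau^2\|z\|^2+|z|_1^2\big)^{1/2}\le C\rho\,\varepsilon\,|z|_1 .
$$

Thus $\|z\|\le C\rho^2\varepsilon$, and (4.16) yields

$$
\big|\,\|Sg\|-\sqrt3\,\big|\le C\rho^2\varepsilon . \tag{4.18}
$$

Since $\varepsilon\le1$, the first inequality of (3.5) follows.

Finally take $g=1_B/|B|^{1/2}$. This is a tensor product, so its spectral measure for $J$ is the law of a sum of $d$ independent variables in $[0,2]$. The sum has mean $\mu\ge\sqrt{2/\pi}\,d/\rho$ and variance at most $2\mu$. By Chebyshev's inequality,

$$
\varepsilon^2\le(2/\mu)^{1/2}+\min(1,8/\mu)\le C(\rho/d)^{1/2}.
$$

Inserting this in (4.18) proves the second inequality. By (2.3), the ratio of the AIVs is a weighted mean of the numbers $\|S1_B\|^2/|B|$, which gives the last assertion. ∎

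### 4.6. Theorem 4: proof of the pointwise results

*Asymptotic normality.* Put

$$
U(\omega,r)=\frac1{M_1(\omega)}\sum_{\xi\equiv\omega}b(\xi)e^{i\xi\cdot r}|\xi|^{-2}.
$$

The term $\xi=\omega+2\pi k$, including the factor $1/M_1$, is at most $C_d\prod_i(1+|k_i|)^{-1-2/d}$ in absolute value. Hence $U$ is bounded and is continuous in $r$, uniformly in $\omega$.

By (4.3), $L(r+j)=\mathbb E[U(\omega,r)e^{i\omega\cdot j}]$, so $v_d(r)=\mathbb E|U(\omega,r)|^2$. This is continuous in $r$, and it is positive because $U\to1$ as $\omega\to0$. Its mean over a bin is $\|L\|^2$.

The sequences $(L(r+j))_j$, $r\in[0,1]^d$, form a compact subset of $\ell^2$, so their tails are uniformly small. Now $\hat f_V(x)$ is a mean of $n$ independent copies of a variable $X$ that equals $h^{-d}L(x/h-j)$ with the probability $p_j$ of bin $j$. Splitting into bins near $x/h$ and the remaining tail gives

$$
h^d\,\mathbb EX^2=f(x)v_d(x/h)+o(1),\qquad h^{d/2}\,\mathbb EX\to0 .
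$$

For the second tail we used the Cauchy–Schwarz inequality and $h^{-d}\sum p_j^2\le\|f\|^2$. Since $|X|\le C_dh^{-d}$ and $nh^d\to\infty$, Lindeberg's theorem gives (3.6).

*The largest variance.* Let $Z$ be standard normal in $\mathbb R^d$. The periodic function $e^{i\omega\cdot\lfloor x\rfloor}e^{-i\omega\cdot x}$ has Fourier coefficients $b(\omega+2\pi k)$. Together with (4.6), this gives

$$
U=\frac{N}{I_2},\qquad N=\int_0^\infty\sigma\Psi_\sigma\,d\sigma,\qquad\Psi_\sigma(\omega,r)=\mathbb E_Z\,e^{i\omega\cdot\lfloor r+\sigma Z\rfloor}.
$$

Write $\|\cdot\|_\omega$ for the root mean square over $\omega$, and put $p(\sigma)=\Pr(\sigma|Z_1|\le\frac12)$. No value of $\lfloor r+\sigma Z\rfloor$ has probability above $p(\sigma)^d$. By Parseval's identity, $\|\Psi_\sigma\|_\omega\le p(\sigma)^{d/2}$. At the centre of the bin we also have $|\Psi_\sigma-1|\le2d(1-p(\sigma))$.

Let $\sigma_*^2=1/(8\log d)$. For fixed $t>0$,

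$$
d\,\big(1-p(t\sigma_*)\big)=d^{\,1-1/t^2+o(1)}.
$$

For $t<1$, it follows that at the centre $\Psi_\sigma\to1$ uniformly on $\sigma\le t\sigma_*$. For $t>1$,

$$
\int_{t\sigma_*}^\infty\sigma p(\sigma)^{d/2}d\sigma\le p(t\sigma_*)^{d/2-3}\int_0^\infty\sigma p(\sigma)^3d\sigma=o(\sigma_*^2).
$$

Letting $t\to1$ gives

$$
\sup_r\|N\|_\omega\le(1+o(1))\frac{\sigma_*^2}2,\qquad\Big\|N-\frac{\sigma_*^2}2\Big\|_\omega=o(\sigma_*^2)\ \text{ at the centre}. \tag{4.19}
$$

Fix $\delta>0$. By (4.8) and Hoeffding's inequality, $1/I_2$ lies within a factor $1\pm\delta$ of $2d^2/\pi$ outside a set $\mathcal B$ of exponentially small probability. By (4.2), $1/I_2\le Cd^2$ everywhere. Moreover

$$
\|1_{\mathcal B}N\|_\omega\le\Pr(\mathcal B)^{1/2}+\int_1^\infty\sigma p(\sigma)^{d/2}d\sigma
$$

is exponentially small, uniformly in $r$. Letting $\delta\to0$ and using (4.19), both $\max_r\sqrt{v_d(r)}$ and its value at the centre are asymptotic to

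$$
\frac{2d^2}{\pi}\cdot\frac{\sigma_*^2}2=\frac{d^2}{8\pi\log d}.\qquad∎
$$

## 5. Numerical comparison

Table 1 evaluates the formulas and bounds proved above for $m=1$ on cubic grids. It involves no simulation.

**Table 1. Variance factors, and limiting MISE ratios at the histogram's optimal width**

| $d$ | 1 | 2 | 8 | 13 | 14 | 20 |
|---|---|---|---|---|---|---|
| Variance factor, $\hat f_\otimes$ | 1.166 | 1.360 | 3.417 | 7.366 | 8.588 | 21.585 |
| Variance factor, $\hat f_V$ | 1.166 | <1.93 | <3 | <3 | <3 | <3 |
| MISE ratio, $\hat f_\otimes$ | 0.777 | 0.680 | 0.683 | 0.982 | 1.074 | 1.962 |
| MISE ratio, $\hat f_V$ | 0.777 | <0.97 | <0.60 | <0.40 | <0.38 | <0.28 |

In the univariate experiment of [10], the ratio of mean ISEs falls from $0.858$ at $n=100$ to $0.794$ at $n=5000$. This is consistent with the limit $0.777$, although the cross-validated widths used there are not covered by the Corollary.

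For $d=1$, the cubic spline equations give

$$
|U(\omega,0)|^2=\frac{9(1+\cos\omega)}{2(2+\cos\omega)^2},\qquad U(\omega,\tfrac12)=\frac{3(3+\cos\omega)}{4(2+\cos\omega)}.
$$

Hence $v_1(0)=\sqrt3/2$ and $v_1(\frac12)=9/16+\sqrt3/2\approx1.429$. The constant in (1.1) is thus a bin average, and a pointwise normal approximation must use the position within the bin. At the centre of a bin the product model has variance constant $v_1(\frac12)^d$, in contrast with the polynomial growth in (3.7).

## 6. Conclusion and discussion

The two univariate constructions agree, but their multivariate extensions have very different variances. For $m=1$ we have shown the following.

1. On regular grids, variational smoothing multiplies the AIV by less than 3 in every dimension, and 3 is sharp. The product model multiplies it by $V_1^{\,d}$.
2. The limit 3 persists on all product grids of bounded mesh ratio.
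3. For $H^3$ densities, variational smoothing asymptotically improves the optimal cubic histogram in every dimension. Product smoothing does so only for $d\le13$.
4. On cubic grids, the largest pointwise variance constant of the variational model is asymptotic to $d^4/(64\pi^2\log^2d)$.

The origin of the number 3 is visible in (4.13). Heat flow for time $\sigma^2/2$ carries mass of order $\sigma$ across each face of a bin. On rapidly oscillating step functions, $(-\Delta)^{-1}$ and $(-\Delta)^{-2}$ therefore compress to approximately $J^{-2}$ and $3J^{-4}$. In high dimension even the indicator of one bin oscillates rapidly in this sense, because it jumps across $2d$ faces.

Some restriction on the mesh ratio is necessary for a bound like (3.1). In one dimension, let $g$ be the indicator of a bin of length $\delta$ placed among unit bins. A fixed profile on the two neighbouring bins shows that $|Sg|_1\le C$. Since $1\le\sup|Sg|^2\le\|Sg\|\,|Sg|_1$, the ratio $\|Sg\|^2/\|g\|^2$ is at least of order $1/\delta$.

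Our comparisons concern smoothing the same histogram. If each estimate receives its own optimal width, the different bias functionals also matter, and we do not claim that either model dominates. We have also not imposed the nonnegativity required by Tobler [13] and in nonnegative spline problems such as [9]. Whether a dimension-free bound survives that constraint, and whether $V_d$ is increasing in $d$, remain open.

## References

1. Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.
2. Blu, T. and Unser, M. (2004). Quantitative $L^2$ approximation error of a probability density estimate given by its samples. *Proc. IEEE ICASSP*.
3. Boneva, L. I., Kendall, D. G. and Stefanov, I. (1971). Spline transformations: three new diagnostic aids for the statistical data-analyst. *J. Roy. Statist. Soc. B* 33.
4. Bruni Bruno, L., Cappellazzo, G., Erb, W. and Karimnejad Esfahani, M. (2026). Scattered data histopolation in averaging kernel Hilbert spaces. arXiv:2601.07967.
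5. Dyn, N. and Wahba, G. (1982). On the estimation of functions of several variables from aggregated data. *SIAM J. Math. Anal.* 13, 134–152.
6. Lii, K.-S. and Rosenblatt, M. (1975). Asymptotic behavior of a spline estimate of a density function. *Comput. Math. Appl.* 1, 223–235.
7. Madych, W. R. and Nelson, S. A. (1990). Polyharmonic cardinal splines. *J. Approx. Theory* 60, 141–156.
8. Owhadi, H. (2017). Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Review* 59, 99–149.
9. Dyn, N. and Wong, W. H. (1987). On the characterization of non-negative volume-matching surface splines. *J. Approx. Theory* 51, 1–10.
10. Saito, M. and Sagae, M. (2021). Asymptotic properties of histogram smoothing using a cubic spline function: theoretical equivalence between Boneva, Kendall, and Stefanov model and Lii and Rosenblatt model (in Japanese). *人間社会環境研究* 41, 49–62.
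11. Schoenberg, I. J. (1973). Splines and histograms. In *Spline Functions and Approximation Theory*, ISNM 21. Birkhäuser.
12. Scott, D. W. (1992). *Multivariate Density Estimation*. Wiley.
13. Tobler, W. R. (1979). Smooth pycnophylactic interpolation for geographical regions. *J. Amer. Statist. Assoc.* 74, 519–530.
14. Unser, M. and Aldroubi, A. (1994). A general sampling theory for nonideal acquisition devices. *IEEE Trans. Signal Process.* 42, 2915–2925.
15. Wahba, G. (1975). Interpolating spline methods for density estimation I. Equi-spaced knots. *Ann. Statist.* 3, 30–48.
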